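\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,geometry,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bA}{{\bm{A}}}
\newcommand{\bB}{{\bm{B}}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\dx}{\bm{\delta}_x}
\newcommand{\dy}{\bm{\delta}_y}

\title{Coskewness as a cubic in the mixing proportion:
       a three-root proof of regime identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Twoblock clustering trees split data along the direction that maximizes
the coskewness of a predictor score and a response score. The theorem
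behind this choice states that, in an unbalanced mixture of two unskewed
regimes with a common covariance, the maximizing directions are the
shifts between the regime means. This paper proves the theorem by letting
the mixing proportion vary. The coskewness is a cubic in that proportion,
and it vanishes at $0$, $\tfrac12$ and $1$. Its leading coefficient
depends on the means alone, so no within-regime moment has to be
calculated. The criterion is then a product of cosines. This also yields
the Fisher discriminant direction for standardized scores, and strong
consistency without empirical process theory or an argmax theorem.

\medskip\noindent
\textbf{Mathematics Subject Classification (2020):} 62H30, 62H25, 62F12
\end{abstract}

% =====================================================================
\section{Introduction}\label{sec:intro}
% =====================================================================

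Data from a plant or a laboratory often pool several operating regimes,
with no record of which observation belongs to which. Local models can
only be fitted once the regimes have been told apart. Covariances are an
unreliable guide to that task, since they add the variation inside the
regimes to the variation between them.

Higher moments can separate the two. \citet{PenaPrieto2001} recovered
Fisher's discriminant direction without labels by optimizing the kurtosis
of a projection, and \citet{Loperfido2013} did so with skewness.
\citet{Loperfido2019} related such results to the tensor rank of the
third cumulant. For normal mixtures, \citet{Radojicic2021,Radojicic2026}
supplied the large-sample theory, along with an account of the earlier
work. Recently, \citet{Serneels2026} brought third moments into the
twoblock reduction of \citet{Cook2023} and used the resulting
\emph{coskewness} criterion to grow regression trees. The main theoretical
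result of that paper, its Proposition~1, evaluates the criterion under a
mixture of two regimes and shows that it peaks at the mean shifts. Its
Corollary~1 and Proposition~2 add a standardized version and strong
consistency.

Two routes to the formula for the criterion are known.
\citet{Serneels2026} expands the coskewness inside each regime, shows
that the covariance terms cancel on averaging, and simplifies the sum
that remains. Alternatively, a normal mixture with a common covariance is
a discrete vector plus independent noise, so that cumulants add
\citep[Section~3.1]{Agostini2021}. Regimes of different shapes must then
first be replaced by normal ones with matching moments, and the third
moment of the discrete part has to be evaluated at the end. Both routes
work at one fixed mixing proportion $\pi$ and reach the factor
$\pi(1-\pi)(2\pi-1)$ by calculation.

The contribution of this paper is to obtain that factor from its roots.
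A single regime is unskewed, which gives the roots $0$ and $1$. The
balanced mixture is symmetric up to third order, which gives the root
$\tfrac12$. No auxiliary lemma is needed, and the hypotheses are those of
\citet{Serneels2026}. The results themselves are due to that paper and,
for a single block, to the work cited above. Only the three-root argument
is put forward as new; no earlier use of it for this theorem is known to
the author. The comparison of empirical and population maxima in the
consistency proof is a standard device, used for tensors by
\citet[Lemma~2.3]{Mu2015}, among others.

Section~\ref{sec:criterion} sets up the model and the criterion.
Section~\ref{sec:results} explains the argument and states the results,
and Section~\ref{sec:discussion} compares it with the earlier proofs.
Appendix~\ref{app:proofs} gives the proofs in full.

% =====================================================================
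\section{The coskewness criterion}\label{sec:criterion}
% =====================================================================

A pair $(\bm{x},\bm{y})\in\R^p\times\R^q$ is drawn from regime~1 with
probability $\pi\in(0,1)$ and from regime~2 otherwise. Two assumptions
are in force throughout.
\begin{itemize}
\item[(A1)] In each regime, $(\bm{x},\bm{y})$ has finite third moments,
and all its third central moments are zero.
\item[(A2)] The covariance matrix of $(\bm{x},\bm{y})$ is the same in
both regimes.
\end{itemize}
The regimes need not be normal, symmetric or translates of each other,
and their covariance may be singular. The shifts $\dx$ and $\dy$ are the
means of $\bm{x}$ and $\bm{y}$ in regime~2 minus those in regime~1. The
covariances of the blocks under the mixture are $\bS^x$ and $\bS^y$, and
that of $\bm{x}$ within a regime is $\bS^x_{\mathrm w}$.

Weights $\bw\in\R^p$ and $\bv\in\R^q$ define scores $t=\bw^\top\bm{x}$
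and $u=\bv^\top\bm{y}$, whose coskewness is
\begin{equation}
C(\bw,\bv)=\E\bigl[(t-\E t)^2(u-\E u)\bigr].
\label{eq:C}
\end{equation}
For centred blocks this is $\E[t^2u]$. Given symmetric positive definite
matrices $\bA$ and $\bB$, the criterion to be maximized over nonzero
weights is
\begin{equation}
Q(\bw,\bv)=
\frac{C(\bw,\bv)}{(\bw^\top\bA\bw)\,(\bv^\top\bB\bv)^{1/2}}.
\label{eq:Q}
\end{equation}
Identity matrices give the \emph{raw} criterion, which amounts to
maximizing $C$ over unit vectors. The choice $\bA=\bS^x$, $\bB=\bS^y$
gives the \emph{standardized} criterion, which presupposes that these
two matrices are invertible.

% =====================================================================
\section{Identification of the regime shift}\label{sec:results}
% =====================================================================

\subsection{Why vary the mixing proportion}

About a fixed origin, every moment of a mixture is an affine function of
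$\pi$. A third central moment involves products of at most three such
moments, so it is a polynomial of degree at most three in $\pi$. The only
triple product is a product of means. The within-regime covariances
therefore cannot affect the leading coefficient, and three roots fix the
other coefficients.

\subsection{Population maximizers}

\begin{proposition}[population identification]\label{prop:ident}
For all $\bw$ and $\bv$,
\begin{equation}
C(\bw,\bv)=\pi(1-\pi)(2\pi-1)\,(\bw^\top\dx)^2\,(\bv^\top\dy).
\label{eq:ident}
\end{equation}
Thus $C$ is the zero function exactly when $\pi=\tfrac12$, $\dx=\bm0$ or
$\dy=\bm0$. In every other case its maximum over unit vectors is
$\pi(1-\pi)\,|2\pi-1|\,\|\dx\|^2\|\dy\|$, attained precisely at
\[
\bw=\pm\,\dx/\|\dx\|,\qquad \bv=s\,\dy/\|\dy\|,\qquad
s=\operatorname{sign}(2\pi-1).
\]
\end{proposition}

Standardizing the scores only changes the inner products in which angles
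are measured. Write $\|\cdot\|_\bA$ and $\cos_\bA$ for the norm and the
cosine in the inner product $\bw^\top\bA\bw'$, and likewise for $\bB$.

\begin{corollary}[standardized criterion]\label{cor:std}
Suppose that $\pi\ne\tfrac12$ and that both shifts are nonzero. Let
$\bw^\ast$ and $\bv^\ast$ be the unit vectors along $\bA^{-1}\dx$ and
$s\,\bB^{-1}\dy$. Then
\begin{equation}
Q(\bw,\bv)=\lambda\,\cos_\bA^2(\bw,\bw^\ast)\,\cos_\bB(\bv,\bv^\ast),
\label{eq:cos}
\end{equation}
where
\[
\lambda=\pi(1-\pi)\,|2\pi-1|\,
(\dx^\top\bA^{-1}\dx)\,(\dy^\top\bB^{-1}\dy)^{1/2}>0 .
\]
The maximum of $Q$ is $\lambda$, and its unit maximizers are precisely
$(\pm\bw^\ast,\bv^\ast)$. If $\bA=\bS^x$ and $\bS^x_{\mathrm w}$ is
invertible, then $\bw^\ast$ points along Fisher's direction
$(\bS^x_{\mathrm w})^{-1}\dx$.
\end{corollary}

\begin{remark}[unequal covariances]
Assumption (A2) serves only to produce the root $\tfrac12$. Under (A1)
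alone, the two sides of \eqref{eq:ident} still share their $\pi^3$
coefficient and the roots $0$ and $1$. Their difference is thus a
multiple of $\pi(1-\pi)$, namely $4\pi(1-\pi)$ times the coskewness of
the balanced mixture. Hence \eqref{eq:ident} holds if and only if that
coskewness is zero.
\end{remark}

\subsection{Sample maximizers}

Take $n$ independent draws from the mixture, centred at either the
population mean or the sample mean, and put
$C_n(\bw,\bv)=n^{-1}\sum_i t_i^2u_i$. Let $Q_n$ be \eqref{eq:Q} with
$C_n,\bA_n,\bB_n$ in place of $C,\bA,\bB$. Here $\bA_n$ and $\bB_n$ are
identity matrices for the raw criterion, and the sample covariances of
the blocks for the standardized one.

\begin{proposition}[consistency]\label{prop:consist}
Suppose that $\pi\ne\tfrac12$, that both shifts are nonzero, and that $p$
and $q$ are fixed. For either criterion, let $(\hat\bw,\hat\bv)$ be any
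maximizer of $Q_n$ over unit vectors. Then, almost surely,
$\hat\bw\to\bw^\ast$ up to sign and $\hat\bv\to\bv^\ast$ as
$n\to\infty$, with $\bw^\ast,\bv^\ast$ as in Corollary~\ref{cor:std}.
\end{proposition}

\begin{remark}[moment conditions]
The statement in \citet{Serneels2026} assumes sixth moments, which are
used there for the rate $O_P(n^{-1/2})$ of the empirical criterion. Under
that assumption the proof below gives the same rate for
$\max|Q_n-Q|$, on applying the central limit theorem to the finitely
many sample moments involved.
\end{remark}

% =====================================================================
\section{Discussion and outlook}\label{sec:discussion}
% =====================================================================

The identification theorem has been reduced to one leading coefficient
and one reflection. Table~\ref{tab:compare} lists what this removes from
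the original argument. Compared with the cumulant route, it dispenses
with the auxiliary independent model, the additivity of cumulants and
the third moment of a two-point law. Both earlier derivations of
\eqref{eq:ident} are already short, so the saving in length is modest.
The gain is that no terms have to be cancelled or collected, and that
each factor of the formula has a visible cause.

\begin{table}[htb]
\centering\small
\caption{Ingredients of the original proofs and of the present ones.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Result & \citet{Serneels2026} & This paper\\
\midrule
Formula \eqref{eq:ident} & moment decomposition lemma, & three roots of a cubic\\
 & cancellation of covariance terms, & \\
 & evaluation of the remaining sum & \\[4pt]
Standardization & generalized Rayleigh quotient, & change of inner product,\\
 & Sherman--Morrison identity & one matrix--vector product\\[4pt]
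Consistency & Glivenko--Cantelli class, & strong law for finitely\\
 & argmax theorem & many moments, and \eqref{eq:cos}\\
\bottomrule
\end{tabular}
\end{table}

The reflection is specific to two regimes, as is the theorem. For three
or more regimes, the two earlier routes remain the natural tools. At
fourth order, the cumulant of a two-regime mixture is a quartic in $\pi$,
but reflection preserves its sign and so forces no root at $\tfrac12$.
This agrees with the ability of kurtosis to detect balanced mixtures,
and it means that a similar proof for cokurtosis would need one further
piece of information.

% =====================================================================
\appendix
\section{Proofs}\label{app:proofs}
% =====================================================================

\paragraph{Proof of Proposition~\ref{prop:ident}.}
Fix the weights and the two regime laws, put $a=\bw^\top\dx$ and
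$b=\bv^\top\dy$, and regard \eqref{eq:C} as a function $c(\pi)$ on
$[0,1]$. It is translation invariant, so place the origin midway between
the regime means. Then $\E t=(\tfrac12-\pi)a$ and
$\E u=(\tfrac12-\pi)b$. In
\[
c(\pi)=\E[t^2u]-2\E[t]\E[tu]-\E[u]\E[t^2]+2(\E t)^2\E u
\]
every expectation is affine in $\pi$. So $c$ is a polynomial of degree at
most three, and its $\pi^3$ coefficient is that of the last term,
$-2a^2b$.

By (A1), $c(0)=c(1)=0$. Next, $(t,u)$ in regime~2 and $(-t,-u)$ in
regime~1 have the same mean, the same covariance by (A2), and the same
third central moments by (A1). These determine all third moments, so
$t^2u$ has opposite expectations in the two regimes. The balanced mixture
has mean zero, so $c(\tfrac12)$ is the average of those expectations,
which is $0$. Therefore
\[
c(\pi)=-2a^2b\;\pi\,(\pi-\tfrac12)\,(\pi-1),
\]
which is \eqref{eq:ident}.

The condition for $C$ to vanish is read off from the formula. When it
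fails, for unit vectors $C$ is the stated maximum multiplied by
$\cos^2(\bw,\dx)\cos(\bv,s\dy)$. This product is at most $1$, with
equality precisely at the stated vectors. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:std}.}
Since $\bw^\top\dx=\bw^\top\bA(\bA^{-1}\dx)$, and likewise for $\bv$,
\begin{align*}
\bw^\top\dx&=\|\bw\|_\bA\,(\dx^\top\bA^{-1}\dx)^{1/2}
             \cos_\bA(\bw,\bw^\ast),\\
s\,\bv^\top\dy&=\|\bv\|_\bB\,(\dy^\top\bB^{-1}\dy)^{1/2}
             \cos_\bB(\bv,\bv^\ast).
\end{align*}
Substitution in \eqref{eq:ident} gives \eqref{eq:cos}, and the maximizers
follow as before. Finally, the total covariance
$\bS^x=\bS^x_{\mathrm w}+\pi(1-\pi)\dx\dx^\top$ maps
$(\bS^x_{\mathrm w})^{-1}\dx$ to a positive multiple of $\dx$, which is
the last claim. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:consist}.}
The functions $C_n$, $\bw^\top\bA_n\bw$ and $\bv^\top\bB_n\bv$ are
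polynomials in the weights. Their finitely many coefficients are
polynomials in sample moments of order at most three, so by the strong
law of large numbers they converge almost surely to their population
values. Work on that event. Monomials are bounded by $1$ on the unit
spheres, so all three functions converge uniformly there, and the limits
of the last two are bounded away from zero. Hence, for large $n$, $Q_n$
is defined and continuous on the spheres, and
$\varepsilon_n=\max|Q_n-Q|\to0$. Now
\[
Q(\hat\bw,\hat\bv)\;\ge\;Q_n(\hat\bw,\hat\bv)-\varepsilon_n
\;\ge\;Q_n(\bw^\ast,\bv^\ast)-\varepsilon_n
\;\ge\;\lambda-2\varepsilon_n ,
\]
which by \eqref{eq:cos} reads
\[
\cos_\bA^2(\hat\bw,\bw^\ast)\,\cos_\bB(\hat\bv,\bv^\ast)
\;\ge\;1-2\varepsilon_n/\lambda .
\]
The first factor lies in $[0,1]$ and the second is at most $1$, so both
tend to $1$. As $\bA$ and $\bB$ are fixed and positive definite, the unit
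vectors $\hat\bw$ (up to sign) and $\hat\bv$ converge to $\bw^\ast$ and
$\bv^\ast$. \hfill$\square$

% =====================================================================
\end{document}
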